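# Private Histograms over Unknown Domains: A Short Proof by Sorting Two Neighbors at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the privacy theorems of Rivera Cardoso and Rogers [9] for Gaussian histograms over an unknown domain, with their algorithms and constants unchanged. It covers the one-shot algorithm that sees only the top-$(\bar k+1)$ counts, and the algorithm for continual observation. The main observation is that one ordering of the items sorts both of two neighboring histograms. In that ordering, the two executions add noise to the same coordinates and differ only in how they label the results. The only result we import is the privacy of the Gaussian mechanism.

## 1 Introduction

An analytics system often has to report counts without a list of the items being counted. A search engine that publishes its popular queries, for instance, learns that a query exists only when someone types it. Noise on the counts is then not enough for differential privacy (DP), because a label can by itself expose the person who contributed it. The usual remedy, going back to Korolova et al. [7], is to show an item only when its noisy count clears a threshold.

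Rivera Cardoso and Rogers [9] analyze this remedy in two harder settings, in each of which one contribution touches at most $\Delta_0$ items. Their algorithm `UnkGauss` sees only the $\bar k+1$ largest counts, a model due to Durfee and Rogers [3], so the candidates and the threshold both depend on the data. Their algorithm `UnkBase` reports a histogram after every event of a stream, in the continual observation model of Dwork et al. [5] and Chan et al. [2]. They prove that both are
$$\left(\frac{\Delta_0}{2\tau^2}+\frac{\sqrt{2\Delta_0\ln(1/\delta')}}{\tau},\ \ \Delta_0\delta+\delta'\right)\text{-DP},$$
where $\tau$ sets the noise and $\delta$ sets the threshold. Notably, $\Delta_0\delta$ is not multiplied by an exponential of the privacy loss. Such a factor appears in the Laplace analysis of [3] and in the streaming key selection guarantee of Zhang et al. [11].

The proofs in [9] use eleven lemmas and five auxiliary mechanisms. They insert dummy items, give shared names to the labels on which two neighbors disagree, bound the sensitivity of the renamed histogram, separate good outcomes from bad ones, and remove the dummies again.

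The closest later work is the unified treatment of Rogers [10]. Its proof for the top-$(\bar k+1)$ setting keeps the padding and renaming, and quotes both a counting lemma of [3] and the sensitivity lemma of [9]. It then applies a Rényi divergence bound for strongly log-concave distributions to reach approximate concentrated DP, a formulation that we do not pursue. Karrer et al. [6] give an exact analysis for a single release with a fixed threshold, and Lebeda and Retschmeier [8] study a related mechanism with correlated noise.

Several of our ingredients come from this literature. Lemma 3.1 is a form of the standard argument through an intermediate distribution, which underlies the accounting called "add the deltas" in [6]. Letting different labels share a noise coordinate is the idea behind the renaming in [9]. The facts that few items enter or leave the top-$\bar k$, and that those items lie near the cutoff, go back to [3]. We prove each of these where it is used.

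Our contributions are as follows. First, we observe that neighboring histograms are similarly ordered, so that sorting by their sum sorts both. The inputs to the Gaussian noise, including the threshold, become restrictions of the two histograms to the same items, and no sensitivity lemma is needed. Second, we change the labeling rule before we change the counts. This removes the dummy labels, the classification of outcomes, and any conditioning. Table 1 lists the resulting theorems. The utility bounds and Gumbel-based algorithms of [9] are separate results that we do not revisit.

| Setting | Algorithm | In [9] | Here |
|---|---|---|---|
| One-shot, top-$(\bar k+1)$ counts | `UnkGauss` | Theorem 6 | Theorem 1 |
| Continual, current counts only | `UnkBase` | Theorem 7 | Theorem 2 |
| Continual, whole stream available | `MetaAlgo` | Theorem 3, third case | Corollary 3 |

*Table 1: Guarantees for restricted $\ell_0$-sensitivity and unknown domain. Numbering follows the arXiv version of [9].*

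## 2 Preliminaries

A histogram is a finitely supported function $x:\mathcal U\to\{0,1,2,\dots\}$. As in [9], neighboring inputs differ by adding or removing one contribution. With $\ell_0$-sensitivity $\Delta_0$ and $\ell_\infty$-sensitivity $1$, this means that neighboring histograms $x,y$ satisfy
$$x-y=\mathbf 1_W\quad\text{or}\quad y-x=\mathbf 1_W,\qquad\text{for some }W\subseteq\mathcal U\text{ with }|W|\le\Delta_0 .$$
In particular, the gap between any two items changes by at most one:
$$\big|\,(x(u)-x(v))-(y(u)-y(v))\,\big|\le 1. \tag{1}$$

Items are ranked by decreasing count, with ties broken by an order on $\mathcal U$ that does not depend on the data. The proof of Lemma 6.4 in [9] relies on this convention and on the one-sided form of neighbors. Appendix A shows that Theorem 1 is false without either.

A stream is a sequence $\omega=(\omega_1,\dots,\omega_T)$ of subsets of $\mathcal U$, each of size at most $\Delta_0$. Two streams are neighbors if one is obtained from the other by emptying one event. We write $[T]=\{1,\dots,T\}$ and let $\Phi$ be the standard normal distribution function. Throughout, $\tau>0$ and $\delta,\delta'\in(0,1)$.

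**Definition 2.1** (Dwork et al. [4]). An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(y)\in S]+\delta$ for every ordered pair of neighbors $(x,y)$ and every measurable $S$.

We use the privacy of the Gaussian mechanism in the following form, where
$$\epsilon(\rho,\delta')=\rho+2\sqrt{\rho\ln(1/\delta')}.$$

**Lemma 2.1** (Bun and Steinke [1, Propositions 1.3 and 1.6]). *Let $Z\sim N(0,\sigma^2I_d)$, and let $a,b\in\mathbb R^d$ satisfy $\|a-b\|_2^2\le2\rho\sigma^2$. For every Borel set $B$,*
$$\Pr[a+Z\in B]\le e^{\epsilon(\rho,\delta')}\Pr[b+Z\in B]+\delta'.$$

## 3 One-Shot Release: Restricted $\ell_0$-sensitivity, Unknown Domain

For a histogram $h$, let $D(h)$ be its $\bar k$ highest ranked items of positive count, or all items of positive count if there are fewer. Let $c(h)$ be its $(\bar k+1)$-th largest count, taken to be $0$ if at most $\bar k$ counts are positive. Every item with count greater than $c(h)$ belongs to $D(h)$.

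> **Algorithm 1.** `UnkGauss` [9]; release a histogram from its top-$(\bar k+1)$ counts
>
> **Input:** Histogram $h$, cutoff $\bar k$, parameters $\tau,\delta$.
>
> 1. Set $\gamma=\sqrt2\,\tau\,\Phi^{-1}(1-\delta)$.
> 2. Draw independent $N(0,\tau^2)$ variables $Z_\bot$ and $Z_u$ for $u\in D(h)$.
> 3. Return the pairs $(h(u)+Z_u,\,u)$ with $u\in D(h)$ and $h(u)+Z_u>c(h)+Z_\bot+1+\gamma$.

We treat the output as a set, since listing it by noisy count, as [9] does, adds no information.

**Theorem 1.** *For histograms with $\ell_0$-sensitivity $\Delta_0$ and $\ell_\infty$-sensitivity $1$, and for every $\bar k$ and $\delta'$, Algorithm 1 is $\big(\epsilon(\tfrac{\Delta_0}{2\tau^2},\delta'),\ \Delta_0\delta+\delta'\big)$-DP.*

We will write each execution as a Gaussian vector followed by a map that thresholds and labels its coordinates. The next lemma lets that map depend on the data.

**Lemma 3.1.** *Take $a,b,Z$ as in Lemma 2.1, and let $f,g$ be measurable maps with $\Pr[f(a+Z)\ne g(a+Z)]\le\beta$. For every measurable $S$,*
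$$\Pr[f(a+Z)\in S]\le e^{\epsilon(\rho,\delta')}\Pr[g(b+Z)\in S]+\beta+\delta'.$$

*Proof.* The left side is at most $\Pr[g(a+Z)\in S]+\beta$. Apply Lemma 2.1 with $B=g^{-1}(S)$. ∎

*Proof of Theorem 1.* Fix an ordered pair of neighbors $(x,y)$. Put $C=D(x)\cap D(y)$ and $n=\max\{|D(x)|,|D(y)|\}$.

**One list for both histograms.** List the items of $C$ first, and then the other items in the support of $x+y$, in nonincreasing order of $x+y$. Let $x_i,y_i$ be the counts of the $i$-th item, taken to be zero past the end of the list.

After position $|C|$, both $(x_i)$ and $(y_i)$ are nonincreasing. Indeed, if $x(u)>x(v)$, then $y(u)\ge y(v)$ by (1), so $u$ has the larger sum. The same holds with $x$ and $y$ exchanged.

For $h\in\{x,y\}$, the set $D(h)$ consists of $C$ and the highest ranked items outside $C$. Its counts are therefore $h_1,\dots,h_{|D(h)|}$, and $c(h)=h_{\bar k+1}$. Enumerate $D(h)$ as $u^h_1,u^h_2,\dots$, starting with $C$ in list order, so that $h(u^h_i)=h_i$. For $w\in\mathbb R^{\bar k+1}$, define
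$$f_h(w)=\big\{(w_i,u_i^h)\ :\ i\le|D(h)|,\ \ w_i>w_{\bar k+1}+1+\gamma\big\}.$$

Let $a=(x_1,\dots,x_{\bar k+1})$, $b=(y_1,\dots,y_{\bar k+1})$ and $Z\sim N(0,\tau^2I_{\bar k+1})$. The outputs on $x$ and $y$ are distributed as $f_x(a+Z)$ and $f_y(b+Z)$. Since $a$ and $b$ are the counts of the same items,
$$\|a-b\|_2^2\le\|x-y\|_2^2\le\Delta_0 .$$

**The two maps rarely disagree.** We have $f_x(w)=f_y(w)$ unless $w_i>w_{\bar k+1}+1+\gamma$ at some position $i$ with $|C|<i\le n$.

There are at most $\Delta_0$ positions in this range. This claim is symmetric in $x$ and $y$, so to check it suppose that $x-y=\mathbf 1_W$. Then $n=|D(x)|$. An item of $D(x)\setminus W$ keeps its count in $y$ while no other count increases, so it lies in $D(y)$. Hence $n-|C|=|D(x)\setminus D(y)|\le|W|$.

Each position in the range satisfies $x_i\le x_{\bar k+1}+1$, whichever of $x,y$ is larger. Otherwise (1) gives $y_i>y_{\bar k+1}$ as well. The $i$-th item would then have count above $c(h)$ in both histograms, and so would belong to $C$, contradicting $i>|C|$.

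A union bound now gives
$$\Pr[f_x(a+Z)\ne f_y(a+Z)]\ \le\sum_{|C|<i\le n}\Pr[Z_i-Z_{\bar k+1}>\gamma]\ \le\ \Delta_0\delta,$$
because $Z_i-Z_{\bar k+1}\sim N(0,2\tau^2)$. Lemma 3.1 with $\sigma=\tau$ and $\rho=\Delta_0/(2\tau^2)$ finishes the proof. ∎

The label $u_i^h$ need not be the $i$-th item of the list. It only has to be tied with that item in $h$. For example, take $\bar k=1$ and two items $u,v$, with ties won by $v$. Let $x=(5,5)$ and $y=(5,4)$. The selected item changes from $v$ to $u$, but the list $(u,v)$ sorts both histograms. The change in the top-$\bar k$ set is carried entirely by the label on position 1.

## 4 Continual Release: Restricted $\ell_0$-sensitivity, Unknown Domain

Fix a base $r\in\{2,\dots,T\}$ and let $L=\lfloor\log_rT\rfloor+1$. A *cell* is an interval $\{(\ell-1)r^j+1,\dots,\ell r^j\}\subseteq[T]$ with $0\le j<L$ and $\ell\ge1$. Each round lies in at most $L$ cells. The base-$r$ expansion of $t$ partitions $[t]$ into a family $\mathcal I_t$ of at most $(r-1)L$ cells. Let $h_t^u(\omega)$ be the number of events among $\omega_1,\dots,\omega_t$ that contain $u$.

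> **Algorithm 2.** `UnkBase` [9]; release a histogram at every round
>
> **Input:** Stream $\omega$, base $r$, parameters $\tau,\delta$.
>
> 1. Set $m=1+\tau L\sqrt{r-1}\,\Phi^{-1}(1-\delta/T)$.
> 2. For each item $u$ and cell $I$, draw an independent $Z_I^u\sim N(0,L\tau^2)$ when it is first needed, and reuse it afterwards.
> 3. At round $t$, for each $u$ with $h_t^u(\omega)>0$, compute $\hat h_t^u=h_t^u(\omega)+\sum_{I\in\mathcal I_t}Z_I^u$. Release $(\hat h_t^u,u)$ if $\hat h_t^u>m$.

### 4.1 Privacy Analysis

**Theorem 2.** *For every $\delta'$, the full output sequence of Algorithm 2 is $\big(\epsilon(\tfrac{\Delta_0}{2\tau^2},\delta'),\ \Delta_0\delta+\delta'\big)$-DP.*

*Proof.* Fix an ordered pair of neighbors $(\omega,\omega')$, and let $W$ be the event present in only one of them. Index coordinates by pairs $(u,I)$, where $u$ occurs in either stream and $I$ is a cell. Let $a_I^u$ and $b_I^u$ count the occurrences of $u$ during $I$ in $\omega$ and $\omega'$. The differing round lies in at most $L$ cells, so $\|a-b\|_2^2\le\Delta_0L$.

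Write $s_t^u(w)=\sum_{I\in\mathcal I_t}w_I^u$, and for $\nu\in\{\omega,\omega'\}$ define
$$f_\nu(w)=\Big(\big\{(s_t^u(w),u)\ :\ h_t^u(\nu)>0,\ \ s_t^u(w)>m\big\}\Big)_{t\in[T]}.$$
If $Z$ has independent $N(0,L\tau^2)$ coordinates, the two outputs are distributed as $f_\omega(a+Z)$ and $f_{\omega'}(b+Z)$.

The two maps agree at $w$ unless $s_t^u(w)>m$ for a pair $(u,t)$ at which exactly one of $h_t^u(\omega)$ and $h_t^u(\omega')$ is zero. Such a pair has $u\in W$, so there are at most $\Delta_0T$ of them. It also has $s_t^u(a)=h_t^u(\omega)\le1$.

The noise $s_t^u(Z)$ is a centered Gaussian with standard deviation at most $\tau L\sqrt{r-1}$, and $m\ge1$ because $T\ge2$. Hence $\Pr[s_t^u(a+Z)>m]\le\delta/T$ for each such pair, and
$$\Pr[f_\omega(a+Z)\ne f_{\omega'}(a+Z)]\le\Delta_0\delta .$$
Apply Lemma 3.1 with $\sigma^2=L\tau^2$ and $\rho=\Delta_0/(2\tau^2)$. ∎

### 4.2 The Meta Algorithm

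In the same setting, `MetaAlgo` [9] runs Algorithm 1 independently on the histogram of each cell, with parameters $\sqrt L\,\tau$ and $\delta/L$. It computes all of its answers from these outputs.

**Corollary 3.** *For every $\delta'$, this algorithm is $\big(\epsilon(\tfrac{\Delta_0}{2\tau^2},\delta'),\ \Delta_0\delta+\delta'\big)$-DP.*

*Proof.* For each cell, form the two vectors and two maps from the proof of Theorem 1, and concatenate them over all cells. The vectors coincide, and so do the maps, except in the at most $L$ cells containing the differing round. The total squared distance is thus at most $L\Delta_0$, and the maps disagree with probability at most $L\cdot\Delta_0\delta/L$. Compose both maps with the final computation of the answers, and apply Lemma 3.1 with $\sigma^2=L\tau^2$. ∎

## 5 Conclusion

Each of the three guarantees follows from one Gaussian comparison and one union bound. For top-$(\bar k+1)$ access, the step that makes this possible is to sort both neighbors at once, after which the moving threshold is one more coordinate of the histogram.

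The formula for $\epsilon$ entered only through Lemma 2.1. The same proofs therefore give $(\epsilon,\Delta_0\delta+\delta')$-DP for any pair $(\epsilon,\delta')$ achieved by the Gaussian mechanism with $\ell_2$-sensitivity $\sqrt{\Delta_0}$ and standard deviation $\tau$. A natural next question is whether the common ordering also yields the exact privacy curve of `UnkGauss`, as [6] obtains for a fixed threshold.

## Appendix A: The Conventions from Section 2

These examples show that the two conventions belong to the statement of Theorem 1 and are not limitations of our proof. Each gives an event that is impossible on input $y$ and has probability arbitrarily close to $1$ on input $x$. This contradicts the guarantee whenever $\Delta_0\delta+\delta'<1$.

**Counts moving in opposite directions.** Take $\bar k=1$ and two items $u,v$, with ties won by $v$. Let $x=(3,1)$ and $y=(2,2)$, so two counts change by one each. Item $u$ is never released on $y$. On $x$ it is released with probability
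$$1-\Phi\left(\Phi^{-1}(1-\delta)-\frac1{\sqrt2\,\tau}\right),$$
which tends to $1$ as $\tau\to0$.

**Ties broken using the data.** Let $y$ have $2\bar k$ items of count $1$, and let $x$ have one more such item, so $\Delta_0=1$. A data-dependent rule could choose $D(x)$ and $D(y)$ disjoint. No item of $D(x)$ is then released on $y$. On $x$, one is released whenever $\max_{u\in D(x)}Z_u>Z_\bot+1+\gamma$, and this has probability tending to $1$ as $\bar k\to\infty$.
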